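# Correlation Bases with Full Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlation basis is said to have full range if each of its basis correlations can attain both $-1$ and $1$. The cosine basis has full range, while the Legendre basis, which contains Spearman's rho, does not. The cosine basis is shown not to be the only natural basis with full range: it belongs to a family with infinitely many parameters, whose members share its first function. Conjugation of the Walsh system gives an explicit full-range basis with the turning-point counts and symmetries of the cosine basis, but with unbounded functions. Every standardized antisymmetric $C^1$ function on $[0,1]$ with positive derivative on $(0,1)$ is shown to be the first function of a continuous full-range basis whose $j$th function has at most $j+3$ turning points. The basis can be taken to be regular if and only if that derivative vanishes at the endpoints. In particular, there is a continuous basis in which every basis correlation is the Spearman's rho of two transformed variables.

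**Keywords:** Blaschke products, Copulas, Correlation bounds, Cosine basis, Spearman's rho, Uniform-distribution-preserving transformations, Walsh functions

## 1 Introduction

A matrix of correlations is easiest to read when all its entries are on the same scale. McNeil, Nešlehová and Smith (2025) describe the non-monotonic dependence of uniform variables $U$ and $V$ by the basis correlations $\rho^B_{jk}=\mathbb E(B_j(U)B_k(V))$, where $1,B_1,B_2,\dots$ is an orthonormal basis. They single out the natural bases, in which $B_j$ is smooth, has $j-1$ turning points and is alternately antisymmetric and symmetric.

Their two natural examples behave differently. In the Legendre basis the first entry is Spearman's rho, but the ranges of the entries vary: $\rho_{22}$ cannot fall below $-7/8$ and $\rho_{12}$ cannot exceed $\sqrt{15/16}$. In the cosine basis every entry ranges over $[-1,1]$, but Spearman's rho is lost. The common range of the cosine correlations is also pointed out as an advantage by Kossumov, Nešlehová and Omelka (2026).

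This contrast raises two questions. Is the cosine basis the only natural basis in which every entry has range $[-1,1]$? And which measures of monotonic dependence can be the first entry of a basis with this property?

The closest earlier results suggest that the cosine basis should be isolated. If the integer dilates of an odd $2$-periodic function form an orthonormal basis on $(0,1)$, then the function is a sine (Bourgin and Mendel, 1945; see also Hedenmalm, Lindqvist and Seip, 1997). If $\varphi$ is continuous and maps null sets to null sets, the functions $e^{2\pi in\varphi}$, $n\in\mathbb Z$, form an orthonormal basis on $[0,1]$ only when $\varphi(u)=\pm u$ up to a constant (Gabardo, Lai and Oussa, 2020). Bases of identically distributed functions with values $\pm1$ are plentiful, from the system of Walsh (1923) to the general construction of He, Tang and Zhang (2026), but these functions are discontinuous.

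The answer to the first question is nevertheless negative. Any finite family that meets the obvious necessary conditions, and is close enough to the cosines, extends to a natural basis with full range (Theorem 1). These bases all have the same first function as the cosine basis.

On the second question we give two main results. Theorem 2 exhibits a basis in closed form that has the shape of a natural basis, but whose functions are unbounded and have the hyperbolic secant distribution. Theorem 3 treats every standardized antisymmetric $C^1$ first function with positive derivative on $(0,1)$, including that of Spearman's rho, at the price of at most four extra turning points in each basis function. We do not determine whether these extra turning points can be avoided.

Several tools are borrowed. The common distribution in Theorem 2 is an instance of the theorem of Stein and Weiss (1959) on conjugates of indicator functions. The use of the Borsuk–Ulam theorem on spheres of Blaschke products follows Fisher and Micchelli (1980). Completeness in Theorem 3 rests on the greedy estimate in He, Tang and Zhang (2026), whose presentation follows a proof by Peterson. Here that estimate is combined with a prescribed continuous distribution and a bound on the number of turning points.

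Section 2 characterizes full range and introduces the transformations that we use. Section 3 answers the first question and Section 4 takes up the second. Consequences and open points are discussed in Section 5. All proofs are in the Supplementary Material.

## 2 Full range and udp transformations

### 2.1 Definitions and basic properties

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L^2=\mathcal L^2([0,1])$. The variables $U$ and $V$ are always standard uniform. The first definition collects terminology from McNeil, Nešlehová and Smith (2025).

**Definition 1.** A *correlation basis* is a complete orthonormal system $\{B_j,\ j\in\mathbb N_0\}$ in $\mathcal L^2$ with $B_0\equiv1$.

A function is *regular* if it is continuous and piecewise strictly monotonic on $[0,1]$, and has on $(0,1)$ a bounded continuous derivative that vanishes exactly at its turning points. The basis is *regular* if $B_j$ is regular for all $j\in\mathbb N$. A regular basis is *natural* if, for all $j\in\mathbb N$:

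- (i) $B_j'>0$ on some interval $(1-\epsilon_j,1)$;
- (ii) $B_j$ has exactly $j-1$ turning points;
- (iii) $B_j(1-u)=(-1)^jB_j(u)$.

**Definition 2.** A correlation basis has *full range* if, for all $j,k\in\mathbb N$, the basis correlation $\rho^B_{jk}(U,V)$ equals $1$ for some copula of $(U,V)^\top$ and $-1$ for another.

Mixtures of the two copulas then give all intermediate values.

**Lemma 1.** *A correlation basis has full range if and only if the variables $B_j(U)$, $j\in\mathbb N$, have a common distribution that is symmetric about zero.*

A *score* is a continuous, strictly increasing function $g$ on $(0,1)$ with $\|g\|=1$ and $g(1-u)=-g(u)$. Spearman's rho corresponds to $g(u)=\sqrt3(2u-1)$. A map $T:[0,1]\to[0,1]$ is *uniform distribution preserving* (udp) if $T(U)$ is uniform. An example is $T_\vee(u)=|2u-1|$.

Suppose that a correlation basis has the form $B_j=g\circ T_j$, with a score $g$, udp transformations $T_j$ and $T_1(u)=u$. Then it has full range by Lemma 1, and
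$$\rho^B_{jk}(U,V)=\rho^B_{11}\big(T_j(U),T_k(V)\big).\tag{1}$$

### 2.2 Zigzags and Blaschke products

**Definition 3.** A *zigzag of degree $d$* is a continuous udp transformation for which there is a partition $0=u_0<\dots<u_d=1$ such that each $[u_{i-1},u_i]$ is mapped onto $[0,1]$ by a $C^1$ diffeomorphism.

A zigzag of degree $d$ has exactly $d-1$ turning points. Many zigzags arise from *real Blaschke products*, that is, functions
$$b(z)=\pm\prod_{i=1}^d\frac{z-z_i}{1-\bar z_iz},\qquad |z_i|<1,$$
with real Taylor coefficients. These are exactly the real rational functions that are analytic on the closed unit disc and have modulus one on the unit circle. The number $d$ is the degree. Set
$$T_b(u)=1-\pi^{-1}\arccos\operatorname{Re}b\big(e^{i\pi(1-u)}\big).$$
The next statement is a form of Löwner's lemma.

**Lemma 2.** *If $b$ is a real Blaschke product of degree $d$ with $b(0)=0$, then $T_b$ is a zigzag of degree $d$. If $b(1)=1$, then $T_b(1)=1$. Moreover, $T_b(1-u)$ equals $T_b(u)$ if $b$ is even and $1-T_b(u)$ if $b$ is odd.*

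**Example 1 (Cosine basis).** The choice $b(z)=z^j$ gives the piecewise linear zigzag of degree $j$ ending at $1$. The cosine basis function $\Omega_j(u)=(-1)^j\sqrt2\cos(j\pi u)$ equals $\Omega_1\circ T_b$. We call the distribution of $\Omega_1(U)$ the *arcsine distribution*.

## 3 Natural bases with full range

The following result shows that, near the cosine basis, the necessary conditions on finitely many basis functions are also sufficient.

**Theorem 1.** *There is an absolute constant $\epsilon>0$ with the following property. Let $B_1,\dots,B_N$ be orthonormal regular functions that satisfy (i)–(iii) and have the arcsine distribution. If*
$$\sum_{j\le N}\ \sum_{k>N}k\,\langle B_j,\Omega_k\rangle^2\le\epsilon,\tag{2}$$
*then there are real-analytic functions $B_j$, $j>N$, such that $1,B_1,B_2,\dots$ is a natural correlation basis with full range.*

The difficulty is that corrections propagate. To be orthogonal to its predecessors, $B_n$ must acquire components of frequency below $n$. To keep its distribution and its turning points, it is also given components of frequency above $n$, and these disturb later functions. The proof chooses the high-frequency components so that the weighted sum in (2) never increases.

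If a natural full-range basis has $B_1=\Omega_1$, then its shape and distribution force $B_2=\Omega_2$. The third function already has infinitely many free parameters.

**Corollary 1.** *Let $\gamma(u)=\sum_m\gamma_m\sin(8m\pi u)$ be a finite sum over positive integers $m$ not divisible by $3$. If $\sup|\gamma'|$ is below an absolute constant, there is a natural full-range basis of real-analytic functions with*
$$B_1=\Omega_1,\qquad B_2=\Omega_2,\qquad B_3\big(u+\gamma(u)\big)=\Omega_3(u).$$
*Different functions $\gamma$ give different bases. In particular, the cosine basis is not the only natural correlation basis with full range.*

## 4 Full-range bases for other scores

### 4.1 Two explicit constructions

Let $W_0,W_1,\dots$ be the functions of Walsh (1923) in their original order. They form a complete orthonormal system of step functions with values $\pm1$. The function $W_n$ has exactly $n$ sign changes, and $W_n(1-u)=(-1)^nW_n(u)$ away from the jumps. We choose signs so that $W_n=1$ near $u=1$. In this subsection, values at finitely many points are ignored.

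If jumps are allowed, a change of variables gives a basis for any score.

**Proposition 1.** *Let $g$ be a score and put $\tau(u)=\big|\int_{1-u}^ug(x)^2\,\mathrm dx\big|$. The functions*
$$B_0=1,\qquad B_{2n+1}=g\cdot(W_n\circ\tau)\quad(n\in\mathbb N_0),\qquad B_{2j}=B_j\circ T_\vee\quad(j\in\mathbb N)$$
*form a full-range correlation basis that has $B_1=g$ and satisfies (iii). Each $B_j$, $j\in\mathbb N$, is continuous and strictly monotonic on the $j$ open intervals of a partition.*

**Example 2 (Spearman's rho).** For $g(u)=\sqrt3(2u-1)$ we obtain $B_{2n+1}(u)=\sqrt3(2u-1)\,W_n(|2u-1|^3)$.

The second construction replaces each Walsh function by its conjugate function. This turns the jumps into turning points of a zigzag.

**Theorem 2.** *For $j\in\mathbb N$, let $t_1<\dots<t_{j-1}$ be the sign changes of $W_{j-1}$, put $t_0=0$ and $t_j=1$, and define*
$$B_j(u)=\frac1\pi\sum_{i=1}^j(-1)^{j-i}\log\left|\frac{\cos\pi u-\cos\pi t_{i-1}}{\cos\pi u-\cos\pi t_i}\right|.\tag{3}$$
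*Together with $B_0=1$, these functions form a full-range correlation basis that satisfies (i) and (iii). Moreover,*
$$B_j=g\circ T_j,\qquad g(u)=\frac2\pi\log\tan\frac{\pi u}2,$$
*where $T_j$ is a zigzag of degree exactly $j$.*

The common distribution of these functions has the hyperbolic secant density $\frac12\operatorname{sech}(\pi x/2)$. Each $B_j$ consists of $j$ monotonic branches running between $-\infty$ and $\infty$. The basis therefore has the shape of a natural basis, although it is not regular.

**Example 3 (Hyperbolic secant basis).** In Theorem 2 we have $T_1(u)=u$ and $T_2=T_\vee$. The third function is
$$B_3(u)=\frac2\pi\log\left|\frac{\sqrt2\cos\pi u+1}{\sqrt2\cos\pi u-1}\,\tan\frac{\pi u}2\right|.$$
Here $T_3=T_b$ with $b(z)=z(z^2-a)/(1-az^2)$ and $a=\sqrt2-1$.

### 4.2 Continuous bases with a prescribed score

Jumps can be avoided for every smooth score if a bounded number of extra turning points is accepted.

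**Theorem 3.** *Let $g$ be a score that is continuously differentiable on $[0,1]$, with $g'>0$ on $(0,1)$.*

*(a) There are zigzags $T_j$ of degree at most $j+4$, with $T_1(u)=u$ and $T_2=T_\vee$, such that $B_0=1$ and $B_j=g\circ T_j$ form a full-range correlation basis satisfying (i) and (iii). In particular, $B_j$ is Lipschitz and has at most $j+3$ turning points.*

*(b) A regular full-range correlation basis with $B_1=g$ exists if and only if $g'(0)=0$. In that case the basis in (a) is regular.*

By part (b), no natural basis that starts with the linear score has full range, so some loss of range in the Legendre basis is unavoidable. Part (a) recovers the full range by allowing corners and four extra turning points.

## 5 An outlook on applications

Applying Theorem 3 to the linear score expresses all bivariate dependence through one classical coefficient.

**Corollary 2.** *There are zigzags $T_j$ of degree at most $j+4$, with $T_1(u)=u$, for which the following holds. Let $r_{jk}$ be Spearman's rho of $(T_j(U),T_k(V))^\top$. Each $r_{jk}$ has range $[-1,1]$, and the array $(r_{jk})$ determines the copula of $(U,V)^\top$. If this copula has a square integrable density $c$, then*
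$$c(u,v)=1+3\sum_{j,k\ge1}r_{jk}\,(2T_j(u)-1)(2T_k(v)-1)$$
*in mean square, and $\int_0^1\!\int_0^1(c-1)^2\,\mathrm du\,\mathrm dv=\sum_{j,k\ge1}r_{jk}^2$.*

Zigzags are piecewise continuously differentiable, so the stochastic inversion of McNeil, Nešlehová and Smith (2025, Theorem 2) applies to them. By (1), inverting a base copula through $T_j$ and $T_k$ gives a model whose $(j,k)$ basis correlation is the $(1,1)$ basis correlation of the base copula. With the zigzags of Corollary 2, such a model can be calibrated from the Spearman's rho of the base family.

Two limitations remain. First, Theorems 1 and 3 use fixed-point arguments and give no formulas, whereas the bases of Section 4.1 can be evaluated directly. Second, we have not decided whether the degree $j+4$ in Theorem 3 can be lowered to $j$. In particular, it is open whether a natural full-range basis can have $B_1\ne\Omega_1$. Theorem 2 gives a different first function with degree exactly $j$, but only with unbounded functions.

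# Appendix: Supplementary Material

## S1 Technical foundations

We use the variable $\theta=\pi(1-u)\in[0,\pi]$, in which $\Omega_k$ becomes $e_k(\theta)=\sqrt2\cos k\theta$. A probability measure on $[0,\pi]$ is determined by its cosine moments. Hence, if a function $\Theta$ satisfies
$$\int_0^\pi\cos\big(m\Theta(\theta)\big)\,\mathrm d\theta=0,\qquad m\in\mathbb N,\tag{S1}$$
then $\arccos\cos\Theta$ is uniformly distributed on $[0,\pi]$, and $\sqrt2\cos\Theta$ has the arcsine distribution.

### S1.1 Deformed cosines

In this subsection, derivatives are taken in $\theta$ and $\|\cdot\|$ is the root mean square over a period $2\pi$. For even functions this agrees with the norm of $\mathcal L^2$. Define
$$E_n=\operatorname{span}\{e_r:1\le r<n,\ r\equiv n \bmod 2\},\qquad Q_n(\psi)=\Big(\sum_{k>n}k\langle\psi,e_k\rangle^2\Big)^{1/2}.$$
For $v=\sum_rv_re_r\in E_n$, put
$$Lv=v\cdot\big(\tfrac23\cos2n\theta+\tfrac13\cos4n\theta\big)=\sum_rv_r\big\{\tfrac13(e_{2n-r}+e_{2n+r})+\tfrac16(e_{4n-r}+e_{4n+r})\big\}.$$
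The indices on the right are distinct and exceed $n$. Therefore $\|Lv\|\le\|v\|$ and
$$Q_n(Lv)^2=\Big(\frac{4n}9+\frac{8n}{36}\Big)\|v\|^2=\frac23\,n\|v\|^2.\tag{S2}$$

**Lemma S1.** *There is an absolute constant $K$ with the following property. For $n\in\mathbb N$ and $v\in E_n$ with $\delta:=\sqrt n\,\|v\|\le1/16$, there is a real-analytic regular function $\Phi_n(v)$ that has the arcsine distribution and satisfies (i)–(iii) with $j=n$. It depends continuously on $v$ in $\mathcal L^2$, and*
$$\Phi_n(v)=e_n+v-Lv+R,\qquad\|R\|\le K\delta\|v\|,\qquad Q_n(\Phi_n(v))\le\big(\sqrt{2/3}+K\delta\big)\delta.$$

*Proof.* Put $\eta(t)=2^{-1/2}v(t)\big(2\sin nt+\frac23\sin3nt\big)$. The identity
$$\sin x\,\big(2\sin x+\tfrac23\sin3x\big)=1-\tfrac23\cos2x-\tfrac13\cos4x$$
gives
$$\sqrt2\sin(n\theta)\,\eta(\theta)=v-Lv.\tag{S3}$$
The function $\eta$ is a sine polynomial with frequencies $n\pm r$ and $3n\pm r$. These are even, smaller than $4n$, and not divisible by $n$.

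Since $\dim E_n\le n/2$, the Cauchy–Schwarz inequality gives $\|v\|_\infty\le\delta$. As $|\eta|\le2|v|$, Bernstein's inequality yields
$$\|\eta\|_\infty\le2\delta,\qquad\|\eta'\|_\infty\le8n\delta,\qquad\|\eta^{(i)}\|\le2(4n)^i\|v\|\quad(i=0,1,2).$$
Thus $t\mapsto t+\eta(t)/n$ has derivative in $[1/2,3/2]$. It is an analytic diffeomorphism of $\mathbb R$ that commutes with $t\mapsto-t$ and $t\mapsto\pi-t$. Let $t(\theta)$ be its inverse and define
$$\Phi_n(v)(\theta)=\sqrt2\cos nt(\theta).$$
Regularity and (i)–(iii) are inherited from $e_n$, and continuity in $v$ is clear. Condition (S1) holds for $\Theta=nt(\theta)$, because no frequency of $\eta'$ is a multiple of $n$:
$$\int_0^\pi\cos(mnt(\theta))\,\mathrm d\theta=\int_0^\pi\cos(mnt)\,\big(1+\eta'(t)/n\big)\,\mathrm dt=0.$$

Write $\zeta=\eta\circ t$, so that $nt(\theta)=n\theta-\zeta(\theta)$. By (S3), the remainder is
$$R=e_n(\cos\zeta-1)+\sqrt2\sin(n\theta)\big\{(\sin\zeta-\zeta)+(\zeta-\eta)\big\}.$$
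We have $|t(\theta)-\theta|\le2\delta/n$ and $|t'-1|\le16\delta$. For smooth periodic $\psi$ it follows that
$$|\psi(t(\theta))-\psi(\theta)|\le\int_{-2\delta/n}^{2\delta/n}|\psi'(\theta+s)|\,\mathrm ds,$$
and Minkowski's inequality gives $\|\psi\circ t-\psi\|\le4\delta\|\psi'\|/n$. Apply this to $\eta$ and $\eta'$, and use $\zeta'=(\eta'\circ t)t'$. With absolute implied constants, we get
$$\|\zeta-\eta\|=O(\delta\|v\|),\qquad\|\zeta'-\eta'\|=O(n\delta\|v\|).$$
In particular $\|\zeta\|=O(\|v\|)$ and $\|\zeta'\|=O(n\|v\|)$, while $\|\zeta\|_\infty\le2\delta$. The pointwise bounds
$$|R|=O\big(\zeta^2+|\zeta-\eta|\big),\qquad|R'|=O\big(n\zeta^2+|\zeta\zeta'|+n|\zeta-\eta|+|\zeta'-\eta'|\big)$$
now show that $\|R\|\le K\delta\|v\|$ and $\|R'\|\le Kn\delta\|v\|$ for an absolute constant $K$.

By Cauchy–Schwarz, $Q_n(R)^2\le\|R\|\,\|R'\|\le K^2\delta^4$. Since $Q_n$ is a seminorm and $Q_n(e_n+v)=0$, the last claim follows from (S2). ∎

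### S1.2 Compositions with Blaschke products

Let $\mathcal H$ be the real Hilbert space of power series with orthonormal basis $z,z^2,\dots$. For $\sigma\in\{1,2\}$, let $\mathcal H_\sigma$ be the closed span of the $z^{\sigma+2i}$, $i\in\mathbb N_0$. We write $\|\cdot\|_\infty$ for the supremum over the unit disc. A bounded sequence in $\mathcal H$ that converges locally uniformly on the disc converges coefficientwise, and hence weakly.

Let $g$ be as in Theorem 3, and put
$$f(z)=\sum_{k\ge1}a_kz^k,\qquad a_k=\langle g,\Omega_k\rangle.$$
The function $f$ is odd. It is continuous on the closed disc, because $\sum k^2a_k^2=\|g'\|^2/\pi^2<\infty$. Also $f'(0)=a_1>0$, because $g\Omega_1>0$ almost everywhere.

The map $J:z^k\mapsto\Omega_k$ is an isometry of $\mathcal H$ onto the functions in $\mathcal L^2$ with mean zero. If $h\in\mathcal H$ is continuous on the closed disc, then $Jh=\sqrt2\operatorname{Re}h(e^{i\theta})$. For a real Blaschke product $b$ with $b(0)=0$, write $b(e^{i\theta})=e^{i\Theta(\theta)}$. Then
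$$J(f\circ b)=\sum_ka_k\sqrt2\cos k\Theta=g\circ T_b.\tag{S4}$$
Hence $\|f\circ b\|=1$ by Lemma 2. If $b\in\mathcal H_\sigma$, then $f\circ b\in\mathcal H_\sigma$.

**Lemma S2.** *For any $h_1,\dots,h_m\in\mathcal H$ there is a real Blaschke product $b\in\mathcal H_\sigma$, of degree at most $\sigma+2m$, such that $f\circ b$ is orthogonal to $h_1,\dots,h_m$.*

*Proof.* We use the theorem of Carathéodory and Fejér (1911). It states that, among bounded analytic functions on the disc whose first $m+1$ Taylor coefficients form a given vector $x\ne0$, exactly one has the least supremum norm $\mu(x)$. This function is $\mu(x)\beta_x$, where $\beta_x$ is a Blaschke product of degree at most $m$, possibly a unimodular constant.

Let $x$ range over the unit sphere of $\mathbb R^{m+1}$. Uniqueness shows that $\beta_x$ is real and that $\beta_{-x}=-\beta_x$. The function $\mu$ is a norm, so it is continuous. If $x_l\to x$, any locally uniform subsequential limit of $\mu(x_l)\beta_{x_l}$ has initial coefficients $x$ and norm at most $\mu(x)$. By uniqueness and Montel's theorem, $\beta_{x_l}\to\beta_x$ locally uniformly.

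Put $b_x(z)=z^\sigma\beta_x(z^2)$. The map $x\mapsto(\langle f\circ b_x,h_i\rangle)_{i\le m}$ from the sphere to $\mathbb R^m$ is continuous and odd. It has a zero by the Borsuk–Ulam theorem. ∎

**Lemma S3.** *There is $\kappa>0$, depending only on $f$, with the following property. Let $\mathcal M\subset\mathcal H_\sigma$ be a finite-dimensional space of bounded functions, with orthogonal projection $P$. If $w_0\in\mathcal M$ and $\|w_0\|_\infty\le\kappa$, then $P(f\circ b)=w_0$ for some real Blaschke product $b\in\mathcal H_\sigma$.*

*Proof.* Choose $\kappa$ so that the local inverse $f^{-1}$ at the origin is analytic on $\{|z|\le2\kappa\}$, with modulus at most $1/2$ there. This inverse is odd and has real coefficients. Let $\mathcal D\subset\mathcal M$ be a closed ball of positive radius about $w_0$ on which $\|w\|_\infty\le2\kappa$.

For $w\in\mathcal D$, let $q$ be the Fejér mean of order $N$ of the Taylor series of $f^{-1}\circ w$. It is a polynomial in $\mathcal H_\sigma$ of degree at most $N$, with $\|q\|_\infty\le1/2$. As in the classical approximation of bounded analytic functions by Blaschke products, set
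$$b_{w,N}(z)=\frac{q(z)+z^{2N+\sigma}}{1+z^{2N+\sigma}q(1/z)}.$$
The polynomial $z^{2N+\sigma}q(1/z)$ is even, is divisible by $z^N$, and is bounded by $1/2$ on the circle. It is therefore bounded by $|z|^N/2$ on the disc. On the circle $q(1/z)=\overline{q(z)}$, so the numerator and denominator have equal modulus. Thus $b_{w,N}$ is a real Blaschke product in $\mathcal H_\sigma$.

The Taylor coefficients of $f^{-1}\circ w$ are bounded by $1/2$. Hence, as $N\to\infty$, we have $b_{w,N}\to f^{-1}\circ w$ and $f\circ b_{w,N}\to w$ on compact subsets of the disc, uniformly in $w\in\mathcal D$. Since $\|f\circ b_{w,N}\|=1$ and $P$ has finite rank, the continuous maps $\Psi_N(w)=P(f\circ b_{w,N})$ converge to the identity uniformly on $\mathcal D$.

For large $N$, the map $w\mapsto w_0+w-\Psi_N(w)$ therefore sends $\mathcal D$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi_N(w)=w_0$. ∎

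## S2 Proofs

### S2.1 Proofs from Section 2

*Proof of Lemma 1.* We have $\mathbb E\{B_j(U)\mp B_k(V)\}^2=2\mp2\rho^B_{jk}$. The value $\pm1$ therefore forces $B_j(U)$ and $\pm B_k(V)$ to have the same distribution. If this holds for both signs and all $j,k$, the distribution is common and symmetric.

Conversely, draw $Z$ from the common symmetric distribution. Then draw $U$ and $V$ from the conditional distributions of uniform variables given $B_j(U)=Z$ and $B_k(V)=\pm Z$. The resulting pair has uniform margins and $\rho^B_{jk}=\pm1$. ∎

*Proof of Lemma 2.* Write $b(e^{i\theta})=e^{i\Theta(\theta)}$ with $\Theta$ smooth. Then $\Theta(0)\in\pi\mathbb Z$ and
$$\Theta'(\theta)=\sum_{l=1}^d\frac{1-|z_l|^2}{|e^{i\theta}-z_l|^2}>0.$$
This derivative is even and has mean $d$, so $\Theta$ increases by $d\pi$ on $[0,\pi]$. This gives the $d$ branches of $T_b=1-\pi^{-1}\arccos\cos\Theta$.

By the mean value property, the integral in (S1) equals $\pi b(0)^m=0$, so $T_b$ is udp. The remaining claims hold because $u=1$ corresponds to $z=1$, and $u\mapsto1-u$ corresponds to $z\mapsto-\bar z$. ∎

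### S2.2 Proofs from Section 3

*Proof of Theorem 1.* With $K$ as in Lemma S1, choose $\epsilon>0$ so small that
$$1.1\sqrt\epsilon\le\tfrac1{16},\qquad1+1.1\sqrt\epsilon\,(1+1.1K)\le1.1\sqrt{1-\epsilon},\qquad\sqrt{2/3}+1.1K\sqrt\epsilon\le0.9.$$
Let $n>N$. Suppose that $B_1,\dots,B_{n-1}$ are orthonormal and regular, satisfy (i)–(iii), have the arcsine distribution, and obey
$$D_n:=\sum_{j<n}\sum_{k\ge n}k\langle B_j,e_k\rangle^2\le\epsilon.$$
For $n=N+1$ this is the hypothesis. We construct $B_n$ so that $D_{n+1}\le D_n$.

Let $\Pi_n$ be the orthogonal projection onto the span of the $B_j$ with $1\le j<n$ and $j\equiv n\bmod2$. Its rank is $\dim E_n$. It annihilates the constants and all $e_k$ of the other parity. Computing its trace in the cosine basis gives
$$\sum_{e_r\in E_n}\|e_r-\Pi_ne_r\|^2=\sum_{k\ge n}\|\Pi_ne_k\|^2\le\frac{D_n}n\le\frac\epsilon n.\tag{S5}$$
It follows that, for $v\in E_n$,
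$$\|\Pi_nv\|\ge\sqrt{1-\epsilon}\,\|v\|,\qquad\|\Pi_nLv\|\le\sqrt\epsilon\,\|v\|.$$
In particular, the restriction $A$ of $\Pi_n$ to $E_n$ is a bijection onto the range of $\Pi_n$.

Put $\lambda=\|\Pi_ne_n\|$. By parity, $\lambda^2=\sum_{j<n}\langle B_j,e_n\rangle^2$, so $n\lambda^2\le\epsilon$. On the ball $\{v\in E_n:\|v\|\le1.1\lambda\}$ we thus have $\delta\le1.1\sqrt\epsilon$, and Lemma S1 applies. The equation $\Pi_n\Phi_n(v)=0$ is equivalent to
$$v=A^{-1}\Pi_n(Lv-R-e_n).$$
The right-hand side is continuous in $v$, and its norm is at most
$$(1-\epsilon)^{-1/2}\big\{(\sqrt\epsilon+K\delta)\|v\|+\lambda\big\}\le1.1\lambda.$$
Brouwer's theorem gives a solution $v$ in the ball. Set $B_n=\Phi_n(v)$.

This function is orthogonal to its predecessors of the same parity by construction, and to the others by (iii). It has mean zero and norm one because it has the arcsine distribution. Finally, $Q_n(B_n)\le0.9\,\delta\le\sqrt n\,\lambda$, and so
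$$D_{n+1}=D_n-n\lambda^2+Q_n(B_n)^2\le D_n.$$
This completes the induction.

Fix $r\in\mathbb N$ and let $n\to\infty$ through integers of the same parity. By (S5), $\|e_r-\Pi_ne_r\|\to0$. Every $e_r$ therefore lies in the closed span of the $B_j$, and the system is complete once $B_0=1$ is added. It is natural by construction and has full range by Lemma 1. ∎

*Proof of Corollary 1.* Assume $\sup|\gamma'|<1$. In the variable $\theta$ we have $B_3=\sqrt2\cos3t(\theta)$, where $t(\theta)$ is the inverse of
$$t\mapsto t+\pi\sum_m\gamma_m\sin8mt.$$
As in Lemma S1, this function is analytic and regular and satisfies (i)–(iii). It has the arcsine distribution because no frequency $8m$ in the sum is divisible by $3$.

Since $t(\theta+\pi/4)=t(\theta)+\pi/4$, all frequencies of $e^{3it(\theta)}$ are congruent to $3$ modulo $8$. Thus $B_3$ is orthogonal to $e_1$ and $e_2$. For $N=3$, the sum in (2) is at most $\|B_3'-e_3'\|^2=O(\sup|\gamma'|^2)$, with an absolute implied constant. Theorem 1 therefore applies.

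Finally, $B_3$ determines $t(\theta)$ on each of its three monotonic branches, and so it determines $\gamma$. ∎

### S2.3 Proofs from Section 4

*Proof of Proposition 1.* Let $\mathcal O$ be the space of $h\in\mathcal L^2$ with $h(1-u)=-h(u)$. The symmetric function $\tau$ maps $(1/2,1)$ onto $(0,1)$ with derivative $2g^2>0$. Hence $w\mapsto g\cdot(w\circ\tau)$ is an isometry of $\mathcal L^2$ onto $\mathcal O$, and the $B_{2n+1}$ form an orthonormal basis of $\mathcal O$.

The map $Sh=h\circ T_\vee$ is an isometry of $\mathcal L^2$ onto $\mathcal O^\perp$, and $S1=1$. For every $k$,
$$\mathcal L^2=\mathcal O\oplus S\mathcal O\oplus\dots\oplus S^{k-1}\mathcal O\oplus S^k\mathcal L^2.$$
The functions $B_{2^k(2n+1)}$, $n\in\mathbb N_0$, form an orthonormal basis of $S^k\mathcal O$. A function orthogonal to all these spaces lies in every $S^k\mathcal L^2$. For each $k$ it then has the same mean on all dyadic intervals of length $2^{-k}$, so it is constant. We thus have a correlation basis, and it satisfies (iii).

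The function $B_{2n+1}$ is antisymmetric and has modulus $|g|$, so it has the distribution of $g$. Since $T_\vee$ is udp, the same holds for every $B_j$, $j\in\mathbb N$, and Lemma 1 applies. Lastly, $W_n\circ\tau$ is constant on $2n+1$ intervals, and composition with $T_\vee$ doubles the number of intervals. ∎

*Proof of Theorem 2.* Fix $j$ and put $q_l(z)=1+2z\cos\pi t_l+z^2$. On the unit disc define
$$h(z)=\frac1\pi\sum_{l=1}^j(-1)^{j-l}\{\log q_{l-1}(z)-\log q_l(z)\},\qquad\log q_l(z)=-2\sum_{k\ge1}\frac{(-z)^k}k\cos k\pi t_l.$$
Since $W_{j-1}=(-1)^{j-l}$ on $(t_{l-1},t_l)$, we have
$$h(z)=-\sum_{k\ge1}w_k(-z)^k,\qquad w_k=2\int_0^1W_{j-1}(u)\sin k\pi u\,\mathrm du.$$
At $z=e^{i\pi(1-u)}$ we have $-z=e^{-i\pi u}$ and $|q_l(z)|=2|\cos\pi u-\cos\pi t_l|$. The boundary values of $h$ therefore satisfy, in $\mathcal L^2$,
$$\operatorname{Re}h=B_j=-\sum_kw_k\cos k\pi u,\qquad\operatorname{Im}h=\sum_kw_k\sin k\pi u=W_{j-1}.$$

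Thus $B_j$ is the image of $W_{j-1}$ under the map $\sin k\pi u\mapsto-\cos k\pi u$. This map is an isometry of $\mathcal L^2$ onto the functions with mean zero, so $1,B_1,B_2,\dots$ is a correlation basis. The symmetry of $W_{j-1}$ gives $w_k=0$ unless $k\equiv j\bmod2$, which proves (iii). For $j=1$, formula (3) reduces to $g$, which is therefore a score.

On the disc, $\operatorname{Im}h$ is the Poisson integral of an odd function with values $\pm1$, so $|\operatorname{Im}h|<1$. Hence $G=\exp(\pi h/2)$ has positive real part on the disc and is purely imaginary almost everywhere on the circle. Since $q_0=(1+z)^2$ and $q_j=(1-z)^2$,
$$G(z)=\frac{(1+z)^{(-1)^{j+1}}}{1-z}\prod_{l=1}^{j-1}q_l(z)^{(-1)^{j-l+1}}.$$
This real rational function has $j$ simple zeros and $j$ simple poles, which alternate on the circle.

It follows that $b=(G-1)/(G+1)$ is a real Blaschke product of degree $j$, with $b(0)=0$ and $b(1)=1$. On the circle,
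$$|G|=\left|\frac{1+b}{1-b}\right|=\tan\frac{\pi T_b}2.$$
Therefore $B_j=(2/\pi)\log|G|=g\circ T_b$. The remaining claims follow from Lemmas 1 and 2. ∎

*Proof of Theorem 3.* (a) Fix $\sigma\in\{1,2\}$. Call a list $\phi_0,\dots,\phi_{n-1}$ *admissible* if it is orthonormal and $\phi_i=f\circ b_i$, where $b_i\in\mathcal H_\sigma$ is a real Blaschke product of degree at most $\sigma+2i+4$. We start with $b_0=z^\sigma$.

*One extension.* Take an admissible list and a monomial $p\in\mathcal H_\sigma$. Let $r$ be the residual of $p$ after projection onto the span of the list, and suppose $r\ne0$. The function $r$ is bounded. Apply Lemma S3 with
$$\mathcal M=\operatorname{span}(\phi_0,\dots,\phi_{n-1},r),\qquad w_0=\kappa r/\|r\|_\infty.$$
We obtain $\psi=f\circ b$, orthogonal to the list, with
$$\alpha:=\langle\psi,r\rangle=\kappa\|r\|^2/\|r\|_\infty.$$

The degree of $b$ may be too large for position $n$, so we postpone it. Choose $n'\ge n$ with $\deg b\le\sigma+2n'+4$. For $i=n,\dots,n'-1$ in turn, use Lemma S2 to choose $\phi_i$ orthogonal to the $i+2$ functions
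$$\phi_0,\dots,\phi_{i-1},\ \psi,\ p.$$
The degree of $b_i$ is at most $\sigma+2i+4$. Finally put $\phi_{n'}=\psi$. The extended list is admissible. Because the inserted functions are orthogonal to $p$, the new residual is exactly $r-\alpha\psi$.

*Repeated extensions.* The following estimate is the one in He, Tang and Zhang (2026, Claim 3). Repeat the extension with the same $p$, stopping if the residual vanishes. The residuals satisfy
$$r_{l+1}=r_l-\alpha_l\psi_l,\qquad\|r_{l+1}\|^2=\|r_l\|^2-\alpha_l^2.$$
Thus $\sum_l\alpha_l^2\le1$, and Cauchy–Schwarz gives $\|r_l\|_\infty\le\|r_0\|_\infty+\sqrt l\,\|f\|_\infty$. If $\|r_l\|\ge s>0$ for all $l$, then
$$\alpha_l\ge\frac{\kappa s^2}{\|r_0\|_\infty+\sqrt l\,\|f\|_\infty},$$
which contradicts $\sum_l\alpha_l^2\le1$. Finitely many extensions therefore bring the residual below any given tolerance.

*Conclusion.* Enumerate the monomials of $\mathcal H_\sigma$ so that each occurs infinitely often. At stage $k$, extend the list until the $k$th monomial has a residual of norm less than $1/k$. The union of the lists is an orthonormal basis of $\mathcal H_\sigma$. Since $f$ is odd, we may change signs so that every $b_i(1)=1$.

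Do this for both values of $\sigma$ and set $T_{\sigma+2i}=T_{b_i}$. Part (a) now follows from (S4) and Lemmas 1 and 2.

(b) If $g'(0)=0$, then also $g'(1)=0$. A zigzag takes the value $0$ or $1$ at each turning point, so the derivative of $g\circ T_j$ tends to zero from both sides there. Elsewhere in $(0,1)$ it is continuous, bounded and non-zero. The basis in (a) is therefore regular.

If $g'(0)>0$, then $g'$ is bounded away from zero, so $g(U)$ has a bounded density. Consider any regular basis with $B_1=g$. The function $B_2$ is uncorrelated with $g$, so it is not strictly monotonic. It thus has a turning point $u_0$, where $B_2'(u_0)=0$. Consequently
$$s^{-1}\,\mathbb P\big(|B_2(U)-B_2(u_0)|\le s\big)\to\infty\qquad\text{as }s\downarrow0.$$
Hence $B_2(U)$ has no bounded density, and the basis does not have full range by Lemma 1. ∎

### S2.4 Proofs from Section 5

*Proof of Corollary 2.* Apply Theorem 3(a) to $g(u)=\sqrt3(2u-1)$. By (1), $r_{jk}=\rho^B_{jk}$, which has range $[-1,1]$. The basis correlations in any correlation basis determine a bivariate copula (Kossumov, Nešlehová and Omelka, 2026, Theorem 1).

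The products $B_j(u)B_k(v)$, $j,k\in\mathbb N_0$, form an orthonormal basis on the unit square. The coefficient of $c$ is $1$ for $j=k=0$, is zero if exactly one index vanishes, and is $r_{jk}$ otherwise. This gives the expansion, and the final formula is Parseval's identity. ∎
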